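# The Exact Order of the Difference between Robust Bayes-Type Estimators and Posterior Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** *For i.i.d. data and a parameter of fixed dimension, the Bayes-type estimator $T_n$ and the posterior mode $\hat\theta_n$ are known to differ by $O_p(n^{-1})$ when the loss has a Lipschitz Hessian. We study losses that need not be differentiable. The score satisfies oscillation conditions of Huber's type and has a nonsingular covariance. The prior is smooth, and the expected loss is smooth with a well-separated nondegenerate minimum. We prove that $n(T_n-\hat\theta_n)$ has the same order in probability as an explicit sum, on every scale not smaller than one. For bounded scores this gives a necessary and sufficient variance condition for the rate $n^{-1}$. If jumps of the score are excluded and the expected loss has a third derivative, it also gives one for the classical second-order expansion. For location scores of bounded variation that are constant on both sides of an interval, and a smooth positive density, these are Zygmund's conditions in $L^2$. Limit laws follow for regression quantiles, $L_p$ losses and the spatial median.*

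**Keywords:** Bayes-type estimators, nonsmooth loss, second-order asymptotics, Zygmund class.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. vectors in $\mathbb R^d$, let $\pi$ be a prior density on an open set $\Theta\subset\mathbb R^l$, and let $\rho(x,\theta)$ be a loss. Put $L_n(\theta)=\sum_{i\le n}\rho(X_i,\theta)$. Two estimators combine the robustness of $\rho$ with the information in $\pi$.

- The Bayes-type estimator is
$$T_n=\frac{\int_\Theta\theta\, e^{-L_n(\theta)}\pi(\theta)\,d\theta}{\int_\Theta e^{-L_n(\theta)}\pi(\theta)\,d\theta}.\tag{1}$$
- The posterior mode is a measurable choice of
$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\{L_n(\theta)-\ln\pi(\theta)\}.\tag{2}$$

Theorem 2 of Kamil (n.d.) gives $T_n-\hat\theta_n=O_p(n^{-1})$ when the Hessian of $\rho(x,\cdot)$ is Lipschitz uniformly in $x$. (That paper prints $o_p(1)$ in places where its argument gives $O_p(1)$.) With a third derivative of $\rho$, the theorem gives
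$$T_n=\hat\theta_n+n^{-1}b+o_p(n^{-1})\tag{3}$$
for an explicit constant $b$. These equivalences go back to Hanousek & Lachout (1993) and Hanousek (1994). Later refinements of Laplace's method also work with smooth criteria (Katsevich, 2023; Katsevich & Rigollet, 2024; Yano, 2026).

This smoothness excludes Huber's loss, the quantile loss and the spatial median. For such losses the general theory is of first order (Chernozhukov & Hong, 2003; Sriram, 2015; Marusic, Avella Medina & Rush, 2025) and locates the difference only within $o_p(n^{-1/2})$. Finer results for special location models appear in Akahira & Takeuchi (1981) and Hanousek (1988). The exponent $3/4$ is familiar from a different quantity, the distance between an M-estimator and its linear approximation (Kiefer, 1967; Arcones, 1996). I know of no earlier necessary and sufficient condition for the rate $n^{-1}$ or for (3).

Under the conditions of Section 2, we obtain such conditions in two steps.

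1. The Bayes-type estimator nearly solves the score equation after Gaussian smoothing. The difference $T_n-\hat\theta_n$ is therefore governed by what the smoothing removes from the score.
2. The removed part has to be evaluated at a point that depends on the data. We show that this point may be replaced by an independent normal vector.

The second step gives lower bounds and limit laws as well as upper bounds. In particular, (3) can hold without any second derivative of $\rho$. The dimension $l$ is fixed throughout.

The smoothed equation is analogous to the first stationarity equation of Gaussian variational inference, whose accuracy for smooth posteriors was established by Katsevich & Rigollet (2024). Condition (b1) and the dyadic argument of Lemma 1 follow Huber (1967). The second step uses band-limited kernels as in Stone (1965), and an approximate version of the Kac–Rice type formula for the density of an estimator (Skovgaard, 1990).

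## 2. The Results

Let $U\subset\Theta$ be an open ball with centre $\theta_0$ and radius $2\delta$. The suprema that occur are assumed measurable. We use the following groups of conditions.

**(a)**

(a1) $\rho$ is measurable and $\rho(x,\cdot)$ is locally Lipschitz on $U$. A measurable function $\psi(x,\theta)$, the score, equals $\nabla_\theta\rho(x,\theta)$ for Lebesgue almost every $\theta\in U$.

(a2) $\pi$ is bounded. On $U$ it is positive, and $\ln\pi$ has a bounded continuous gradient.

(a3) $\int_\Theta(1+|\theta|)e^{-\rho(x,\theta)}\pi(\theta)\,d\theta<\infty$ for every $x$.

**(b)** For a symmetric matrix function $Q$, put $\chi(x,\theta)=\psi(x,\theta)-Q(x)(\theta-\theta_0)$ and
$$\omega(x,\theta,r)=\sup\{|\chi(x,\tau)-\chi(x,\theta)|:\ \tau\in U,\ |\tau-\theta|\le r\}.$$
At least *one* of the following holds for all $\theta\in U$ and $r>0$.

(b1) $Q=0$, $E\omega(X,\theta,r)\le Cr$ and $E\omega(X,\theta,r)^2\le Cr$.

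(b2) $E|Q(X)|<\infty$ and $E\omega(X,\theta,r)^2\le Cr^2$.

**(c)**

(c1) For every $\varepsilon>0$ there is $\Delta>0$ such that
$$P\Big(\inf_{|\theta-\theta_0|\ge\varepsilon}\{L_n(\theta)-L_n(\theta_0)\}\ge n\Delta\Big)\to1 .$$

(c2) $\psi_0=\psi(X,\theta_0)$ has mean zero and a finite nonsingular covariance matrix $\Sigma$.

(c3) $h(\theta)=E\{\rho(X,\theta)-\rho(X,\theta_0)\}$ has a Lipschitz Hessian on $U$, and $H=\nabla^2h(\theta_0)$ is positive definite.

**(d)**

(d1) $\sup_{\theta\in U}E\omega(X,\theta,r)^2=o(r)$ as $r\to0$.

(d2) $\psi_0$ is an $L^2$-limit of bounded vectors $g(X)$ for which $\theta\mapsto E\psi(X,\theta)g(X)^T$ is differentiable at $\theta_0$.

Group (b) replaces the Lipschitz Hessian of the loss, and it allows jumps of the score. Condition (c1) is the separation property derived in Lemma 3 of Kamil (n.d.). For convex losses on $\mathbb R^l$ it follows from (c2) and (c3). Group (d) excludes jumps of the kind found in the quantile score, and it is used only for statements on the finest scale $n^{-1}$. Both estimators exist with probability tending to one.

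Fix a smooth even function $\varsigma:\mathbb R^l\to[0,1]$ that equals 1 near the origin and is supported in $\{|t|<\delta\}$. Let $K_n(t)$ be the probability density proportional to $\varsigma(t)\exp(-nt^THt/2)$. For $|\theta-\theta_0|<\delta$ define
$$\zeta_n(x,\theta)=\psi(x,\theta)-\int\psi(x,\theta+t)K_n(t)\,dt,\qquad D_n(\theta)=\sum_{i\le n}\zeta_n(X_i,\theta),$$
and put $\zeta_n=0$ for other $\theta$. Thus $\zeta_n$ is an average of second differences of the score, and it is unchanged if an affine function of $\theta$ is added to $\psi$.

Let $Z\sim N(0,H^{-1}\Sigma H^{-1})$ be **independent of the sample**, and put
$$Y_n=D_n(\theta_0+Z/\sqrt n),\qquad \sigma_n^2(u)=nE|\zeta_n(X,\theta_0+u/\sqrt n)|^2 .$$
Given $Z$, the vector $Y_n$ is a sum of i.i.d. terms.

**Theorem 1.** *Assume (a), (b), (c). Then $\sqrt n(\hat\theta_n-\theta_0)$ and $\sqrt n(T_n-\theta_0)$ converge in law to $Z$. Let $a_n\ge1$, and suppose that $a_n\to\infty$ or that (d) holds. Then*
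$$nH(T_n-\hat\theta_n)=D_n(\hat\theta_n)+o_p\big(a_n+|D_n(\hat\theta_n)|\big),\tag{4}$$
*and for every continuous function $\Gamma$ on $\mathbb R^{2l}$ with compact support,*
$$E\,\Gamma\Big(\sqrt n(\hat\theta_n-\theta_0),\ \frac{nH(T_n-\hat\theta_n)}{a_n}\Big)-E\,\Gamma\Big(Z,\frac{Y_n}{a_n}\Big)\to0.\tag{5}$$

If $h$ is three times differentiable at $\theta_0$, define $b$ by
$$(Hb)_j=-\tfrac12\operatorname{tr}\{H^{-1}\nabla^2\partial_jh(\theta_0)\}.$$
Gaussian integration by parts shows that $b$ is the ratio $A/B$ of Kamil (n.d.). We say that the score has *bounded oscillation* if $\sup_x\omega(x,\theta_0,2\delta)<\infty$. Every bounded score has this property when $Q=0$.

**Theorem 2.** *Assume (a), (b), (c).*

*(i) Always $T_n-\hat\theta_n=O_p(n^{-3/4})$. For every sequence $a_n\ge1$,*
$$n(T_n-\hat\theta_n)=O_p(a_n)\iff Y_n=O_p(a_n).$$
*The condition $\sigma_n(Z)=O_p(a_n)$ is sufficient for this. For scores of bounded oscillation it is also necessary.*

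*(ii) Assume also (d), and let $h$ be three times differentiable at $\theta_0$. Then (3) holds if and only if $Y_n\to Hb$ in probability. The condition $\sigma_n(Z)=o_p(1)$ is sufficient for this. For scores of bounded oscillation it is also necessary.*

**Corollary 1.** *Assume (a), (b), (c), (d1), and let $h$ be three times differentiable at $\theta_0$. If $\theta\mapsto\chi(X,\theta)$ is differentiable in quadratic mean at $\theta_0$, then (3) holds.*

The smooth losses of Kamil (n.d.) are covered by taking $Q(x)=\nabla_\theta^2\rho(x,\theta_0)$. For them $|\zeta_n|\le C/n$, and the nonsingularity of $\Sigma$ can be dropped; see the remark at the end of Section 3.

Corollary 1 also applies, under (a) and (c), to Huber's regression loss with $X=(y,z)$, provided $E|z|^4<\infty$ and the conditional density of $y$ is continuous and uniformly bounded. Here $Q=0$ and $\omega\le|z|^2r$, and the differentiability requirements follow by dominated convergence.

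For location, the criteria become conditions on the score alone.

**Corollary 2.** *Let $d=l=1$ and $\rho(x,\theta)=\int_0^{\theta-x}\varphi(y)\,dy$. Suppose that $\varphi$ is right-continuous, of bounded variation, and constant on $(-\infty,-M]$ and on $[M,\infty)$ for some $M$. Let $X$ have a positive bounded density $f$ with a bounded continuous derivative, and assume (a), (c). Put*
$$N(t)^2=\int|\varphi(y+t)-2\varphi(y)+\varphi(y-t)|^2\,dy .$$
*Then, for $1/2\le\alpha\le1$,*
$$T_n-\hat\theta_n=O_p(n^{-(1+\alpha)/2})\iff N(t)=O(t^\alpha)\quad(t\downarrow0).$$
*Moreover, (3) holds if and only if $N(t)=o(t)$.*

The next corollary shows what replaces (3) when it fails. In it, $\mathcal N$ is a standard normal variable or vector.

**Corollary 3.** *Assume (a), (c). Each convergence below holds jointly with $\sqrt n(\hat\theta_n-\theta_0)\to Z$, and the limit is independent of $Z$.*

*(i) Regression quantiles. Let $X=(y,z)$ with $z$ bounded, and let $\rho=(y-z^T\theta)(q-1\{y<z^T\theta\})$, $0<q<1$. Suppose that the conditional density $f(y|z)$ is bounded and Lipschitz in $y$, uniformly in $z$. Then*
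$$n^{3/4}(T_n-\hat\theta_n)\to N(0,H^{-1}\Omega H^{-1}),$$
*where*
$$\Omega=\frac{\sqrt2-1}{\sqrt\pi}\,E\big[f(z^T\theta_0|z)\,(z^TH^{-1}z)^{1/2}zz^T\big].$$

*In (ii) and (iii), let $X$ have a bounded density $f$ with a bounded continuous gradient and $f(\theta_0)>0$.*

*(ii) $L_p$ losses. Let $d=l=1$ and $\rho=|\theta-x|^p/p$ with $1<p<2$. Put $\varphi(y)=\operatorname{sign}(y)|y|^{p-1}$, $j(y)=\varphi(y)-E\varphi(y+\mathcal N)$ and $v_p=f(\theta_0)H^{-p-3/2}\int j^2$. Then*

- *$n^{(2p+1)/4}(T_n-\hat\theta_n)\to N(0,v_p)$ if $p<3/2$;*
- *$n(T_n-\hat\theta_n)\to N(b,v_p)$ if $p=3/2$;*
- *(3) holds if $p>3/2$.*

*(iii) Spatial median. Let $d=l\ge2$ and $\rho=|\theta-x|$. Put $\varphi(y)=y/|y|$, $\varphi(0)=0$, and $j(y)=\varphi(y)-E\varphi(y+H^{-1/2}\mathcal N)$. For $l\ge3$, (3) holds. For $l=2$, $n(T_n-\hat\theta_n)\to b+H^{-1}\Pi$, where $\Pi$ has the non-Gaussian infinitely divisible law*
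$$Ee^{i\xi\cdot\Pi}=\exp\Big\{-f(\theta_0)\int_{\mathbb R^2}\big(1-\cos(\xi\cdot j(y))\big)\,dy\Big\}.$$

Part (i) shows that the general bound $n^{-3/4}$ is attained. The cases $p=3/2$ and $l=2$ show that the rate $n^{-1}$ can hold while (3) fails for every constant.

## 3. Proof of Theorems

Conditions (a), (b), (c) are in force in all the lemmas. We take $\theta_0=0$. We also take $EQ(X)=0$, since subtracting a constant matrix from $Q$ changes $\omega$ by at most $Cr$. As $U$ is bounded, both alternatives in (b) give $E\omega\le Cr$ and $E\omega^2\le Cr$. Hence
$$\kappa(r)=\sup_{\theta\in U,\ 0<s\le r}s^{-1}E\omega(X,\theta,s)^2$$
is bounded, and $\kappa(0+)=0$ under (d1).

The score has an integrable envelope on $U$ and a Lipschitz mean, so Fubini's theorem gives $E\psi(X,\theta)=E\chi(X,\theta)=\nabla h(\theta)$. Jensen's inequality gives, uniformly in $\theta$,
$$E|\zeta_n(X,\theta)|\le Cn^{-1/2},\qquad E|\zeta_n(X,\theta)|^2\le Cn^{-1/2}.\tag{6}$$
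Under (d1) the second bound improves to $o(n^{-1/2})$.

Write $\Lambda_n=L_n-\ln\pi$, $g_0=\nabla\ln\pi(0)$ and $\bar Q_n=n^{-1}\sum_iQ(X_i)=o_p(1)$. Put
$$S_n(\theta)=\sum_{i\le n}\psi(X_i,\theta),\qquad \tilde S_n=K_n*S_n=S_n-D_n .$$
For $A\subset\{1,\dots,n\}$ let $G_A(\theta)=\sum_{i\in A}\{\chi(X_i,\theta)-\nabla h(\theta)\}$, and write $G_n$ when $A$ is the whole set. Then
$$S_n(\theta)=G_n(\theta)+n\nabla h(\theta)+n\bar Q_n\theta.\tag{7}$$

We need one elementary fact about nonsmooth minimizers.

**(M)** Let $\hat\theta$ be a local minimizer of a locally Lipschitz function $\Lambda$. If $|\nabla\Lambda-v|\le w$ almost everywhere near $\hat\theta$, with $v$ and $w$ continuous, then $|v(\hat\theta)|\le w(\hat\theta)$.

Otherwise the derivative of $\Lambda$ in the direction $-v(\hat\theta)$ would be below a negative constant almost everywhere near $\hat\theta$, and $\Lambda$ would decrease in that direction.

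**Lemma 1.** *For $\theta\in U$, $a,r>0$, $0<\varepsilon<1$ and every $A$,*
$$P\Big(\sup_{\tau\in U,\ |\tau-\theta|\le r}\frac{|G_A(\tau)-G_A(\theta)|}{a+n|\tau-\theta|}>\varepsilon\Big)\le\frac{C_\varepsilon\,\kappa(r)}{a}.$$

*Proof.* For $j\ge0$ put $r_j=\min(r,2^ja/n)$ and $B_j=\{\tau\in U:|\tau-\theta|\le r_j\}$. Let $\eta=\varepsilon/(8C)$, where $C\ge1$ is such that $E\omega\le Cr$. Cover $B_j$ by at most $(3/\eta)^l$ balls of radius $\eta r_j$ with centres $\tau_k\in B_j$. With $\omega_i=\omega(X_i,\tau_k,\eta r_j)$, we have on the $k$-th ball
$$|G_A(\tau)-G_A(\theta)|\le|G_A(\tau_k)-G_A(\theta)|+\Big|\sum_{i\in A}(\omega_i-E\omega_i)\Big|+\frac{\varepsilon2^ja}4 .$$
Each of the first two terms has second moment at most $\kappa(r)2^ja$. By Chebyshev's inequality, the supremum of the left side over $B_j$ exceeds $\varepsilon2^{j-1}a$ with probability at most $C_\varepsilon\kappa(r)/(2^ja)$.

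If $j\ge0$ is the least index with $n|\tau-\theta|\le2^ja$, then $a+n|\tau-\theta|\ge2^{j-1}a$. Summing over $j$ proves the lemma. ∎

**Lemma 2.** *We have $\sqrt n\,\hat\theta_n=-H^{-1}S_n(0)/\sqrt n+o_p(1)$. For each $R$,*
$$\sup_{|\theta|\le R/\sqrt n}|n^{-1}\nabla\tilde S_n(\theta)-H|=o_p(1).\tag{8}$$

*Proof.* Put $\mathcal R_n(\tau)=S_n(\tau)-S_n(0)-nH\tau$. Lemma 1 with $a=\sqrt n$, together with (7), gives uniformly on $U$
$$|\mathcal R_n(\tau)|\le o_p(1)(\sqrt n+n|\tau|)+Cn|\tau|^2.\tag{9}$$
By (c1) and (a2), $\hat\theta_n\to0$ in probability. Then (9) and (M) yield
$$|S_n(0)+nH\hat\theta_n|\le o_p(1)(\sqrt n+n|\hat\theta_n|).$$
Since $S_n(0)=O_p(\sqrt n)$, the first assertion follows.

For the second, note that
$$\nabla\tilde S_n(\theta)-nH=-\int\mathcal R_n(\theta+t)\nabla K_n(t)^T\,dt .$$
Now use (9) and $\int|t|^j|\nabla K_n(t)|\,dt=O(n^{(1-j)/2})$ for $j=0,1,2$. ∎

The next lemma says that $T_n$ nearly solves the smoothed score equation.

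**Lemma 3.** *We have $\sqrt n(T_n-\hat\theta_n)=o_p(1)$ and $\tilde S_n(T_n)=g_0+O_p(1)$. Under (d1), $\tilde S_n(T_n)=g_0+o_p(1)$.*

*Proof.* Write $\theta=u/\sqrt n$, and put $H_n=H+\bar Q_n$, $z_n=-H_n^{-1}S_n(0)/\sqrt n$ and
$$V_n(u)=\Lambda_n(\theta)-\Lambda_n(0),\qquad V_n^0(u)=\tfrac12u^TH_nu-u^TH_nz_n,\qquad w_n=V_n-V_n^0 .$$
By (7), the gradient of $w_n$ on $\sqrt n\,U$ is almost everywhere equal to
$$W_n(u)=n^{-1/2}\big\{G_n(\theta)-G_n(0)+n(\nabla h(\theta)-H\theta)-\nabla\ln\pi(\theta)\big\}.$$
With $\|\cdot\|_2$ the norm of $L^2(P)$, set
$$\epsilon_n=n^{-1/2}+\sup_{r>0}\frac{\|\omega(X,0,r/\sqrt n)\|_2}{1+r}.$$
Then $\epsilon_n=O(n^{-1/4})$ always, $\epsilon_n=o(n^{-1/4})$ under (d1), and $\epsilon_n=O(n^{-1/2})$ under (b2). A variance bound for $G_n$, followed by integration along rays, gives for almost every $u\in\sqrt n\,U$
$$\|W_n(u)\|_2\le C\epsilon_n(1+|u|)^2,\qquad\|w_n(u)\|_2\le C\epsilon_n(1+|u|)^3.\tag{10}$$

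*Comparison with a normal density.* Let $c$ be one eighth of the least eigenvalue of $H$. By Lemma 1 with $a=\sqrt n$, there is $0<\delta_1<\delta$ such that, with probability tending to one, $|W_n(u)|\le c(1+|u|)$ for all $|u|\le\delta_1\sqrt n$. On this ball we then have $|w_n(u)|\le c(1+|u|^2)$. Also $V_n^0(u)\ge2c|u|^2-O_p(1)$. Hence, on the same ball,
$$e^{-V_n}\le O_p(1)e^{-c|u|^2},\qquad|e^{-V_n}-e^{-V_n^0}|\le O_p(1)\,|w_n|\,e^{-c|u|^2}.\tag{11}$$

Take a smooth function $\varsigma_1$ with values in $[0,1]$, equal to 1 near 0 and supported in $\{|\theta|<\delta_1\}$. Let $p_n$ be the density proportional to $\varsigma_1(u/\sqrt n)e^{-V_n(u)}$, and let $m_n$ be its mean. Let $\gamma_n$ be the density of $N(z_n,H_n^{-1})$. Define $\|F\|_*^2=\int F^2e^{c|u|^2}du$.

The integral $\int e^{-V_n^0}$ and its reciprocal are $O_p(1)$. So (10), (11) and Fubini's theorem give
$$\|p_n-\gamma_n\|_*=O_p(\epsilon_n),\qquad m_n-z_n=O_p(\epsilon_n).$$

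Apply (c1) to $X_2,\dots,X_n$ and (a3) to $X_1$. For each $\varepsilon>0$ this gives
$$\int_{|\theta|\ge\varepsilon}(1+|\theta|)e^{-\Lambda_n(\theta)+\Lambda_n(0)}\,d\theta=O_p(e^{-n\Delta}).$$
Thus $\sqrt n\,T_n-m_n=O_p(e^{-c'n})$ for some $c'>0$. With Lemma 2, this proves the first assertion.

*The smoothed equation.* Put $\tilde\gamma_n(u)=n^{-l/2}K_n(u/\sqrt n-T_n)$. Up to an exponentially small error in $\|\cdot\|_*$, this is the density of $N(\sqrt n\,T_n,H^{-1})$. Normal densities with precision matrix near $H$ are locally Lipschitz in their parameters for this norm. Therefore
$$\|\tilde\gamma_n-p_n\|_*=O_p(\epsilon_n+|\bar Q_n|).$$

Integration by parts and (11) give $\int p_n\nabla V_n=O_p(e^{-c'n})$. On the other hand, by (a2),
$$\int\tilde\gamma_n\nabla V_n=n^{-1/2}\{\tilde S_n(T_n)-g_0+o_p(1)\}.$$
Since $\nabla V_n=H_n(u-z_n)+W_n$, the difference of these two integrals equals
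$$H_n(\sqrt n\,T_n-m_n)+\int_{\sqrt nU}W_n\,(\tilde\gamma_n-p_n).$$
The first term is exponentially small. The second is $O_p(\epsilon_n(\epsilon_n+|\bar Q_n|))$, by the Cauchy–Schwarz inequality and (10). Consequently
$$\tilde S_n(T_n)-g_0=O_p\big(\sqrt n\,\epsilon_n(\epsilon_n+|\bar Q_n|)\big)+o_p(1).$$
Under (b1) we have $\bar Q_n=0$, and the right side is $O_p(1)$, or $o_p(1)$ under (d1). Under (b2) it is $o_p(1)$. ∎

In the next two lemmas $a_n$ is as in Theorem 1. Let $\gamma$ denote the density of $Z$, and put $\tilde\psi_n=\psi-\zeta_n$.

**Lemma 4.** *There is a bounded, uniformly continuous probability density $k$ on $\mathbb R^l$ with the following properties.*

*(i) For each $R$ and all large $n$,*
$$n^{l/2}E\,k\Big(y+\sum_{i\le m}\tilde\psi_n(X_i,u/\sqrt n)\Big)\le C_R$$
*whenever $y\in\mathbb R^l$, $|u|\le R$ and $n/3\le m\le n$.*

*(ii) Put $q_n(u)=n^{l/2}\det H\cdot k(\tilde S_n(u/\sqrt n))$. For fixed $u$ and $\xi$,*
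$$E\big[q_n(u)e^{i\xi\cdot D_n(u/\sqrt n)/a_n}\big]-\gamma(u)\,Ee^{i\xi\cdot D_n(u/\sqrt n)/a_n}\to0 .$$

*Proof.* Put $\theta=u/\sqrt n$ and write $\tilde\psi_n(X,\theta)=Q(X)\theta+\eta_n$. By (b) and (c3), $\eta_n\to\psi_0$ in $L^2$ and $\sqrt nE\eta_n\to Hu$, uniformly in $|u|\le R$.

There are $s_0,\lambda>0$, depending only on the law of $\psi_0$, such that for large $n$
$$|Ee^{is\cdot\eta_n}|\le1-2\lambda|s|^2\qquad(|s|\le s_0).$$
To see this, write the squared modulus as $E\cos(s\cdot\eta_n^*)$, where $\eta_n^*$ is the symmetrization of $\eta_n$. Then use $1-\cos x\ge x^2/3$ for $|x|\le1$ on the event $|\eta_n^*|\le1/s_0$. For small $s_0$, the second moment matrix of $\eta_n^*$ on this event is uniformly positive definite, because $\Sigma$ is nonsingular.

Let $k$ be a product of Fejér densities, scaled so that its characteristic function $\hat k$ vanishes for $|s|>s_0$. Define
$$w=e^{i\xi\cdot\zeta_n(X,\theta)/a_n},\qquad\beta_n=Ew,\qquad v_n=n(1-|\beta_n|^2)=nE|w-\beta_n|^2,$$
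$$c_n=\sqrt n\,E(w-\beta_n)\eta_n,\qquad\phi_n(s)=E\big[w\,e^{is\cdot\tilde\psi_n(X,\theta)}\big].$$
By (6), $w\to1$ in probability.

We first show that
$$c_n=o(1+\sqrt{v_n}).\tag{12}$$
For a bounded vector $g=g(X)$ with mean zero,
$$|c_n|\le\sqrt{v_n}\,\|\eta_n-g\|_2+\sqrt n\,|E(w-1)g|.$$
If $a_n\to\infty$, the last term is $O(1/a_n)$ by (6).

Under (d), take $g$ from (d2). Centring $g$ preserves the differentiability required there. The last term is then at most
$$C\sqrt n\,\big\{|E\zeta_ng^T|+E|\zeta_n|^2\big\}.$$
The matrix $E\zeta_ng^T$ is $F(\theta)-(K_n*F)(\theta)$, where $F(\tau)=E\psi(X,\tau)g^T$ is bounded and differentiable at 0. It is therefore $o(n^{-1/2})$. By (d1), so is $E|\zeta_n|^2$.

In both cases $g$ can be taken arbitrarily close to $\psi_0$ in $L^2$, and (12) follows.

Next, decompose
$$\phi_n(s)=\beta_nEe^{is\cdot\eta_n}+E(w-\beta_n)(e^{is\cdot\eta_n}-1)+E\,w\,e^{is\cdot\eta_n}(e^{is\cdot Q\theta}-1).\tag{13}$$
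The second term is $is\cdot c_n/\sqrt n+o(1)|s|^2$ uniformly in $s$, since $|\eta_n|^2$ is uniformly integrable. The third is at most $C|s|/\sqrt n$ in modulus. Also $|\beta_n|\to1$ and $|\beta_n|\le1-v_n/(2n)$. Thus for large $n$ and $|s|\le s_0\sqrt n$,
$$|\phi_n(s/\sqrt n)|^n\le\exp\{-v_n/2-\lambda|s|^2+|s|(|c_n|+C)\}\le C'e^{-v_n/4-\lambda|s|^2/2},\tag{14}$$
where the last step uses (12).

For $\xi=0$ the second term of (13) vanishes and $v_n=c_n=0$, so (14) is uniform in $|u|\le R$. Fourier inversion then proves (i).

For fixed $s$ we claim that
$$\phi_n(s/\sqrt n)^n-\beta_n^n\exp(is\cdot Hu-s^T\Sigma s/2)\to0.\tag{15}$$
Along a subsequence with $v_n\to\infty$, both terms tend to zero. Along a subsequence with $v_n$ bounded, $c_n\to0$ by (12), so the second term of (13) at $s/\sqrt n$ is $o(1/n)$. The third is also $o(1/n)$, by dominated convergence and $EQ=0$. Finally,
$$Ee^{is\cdot\eta_n/\sqrt n}=1+n^{-1}\{is\cdot Hu-s^T\Sigma s/2+o(1)\}.$$
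This proves (15).

By Fourier inversion, the first expectation in (ii) equals
$$(2\pi)^{-l}\det H\int\hat k(s/\sqrt n)\,\phi_n(s/\sqrt n)^n\,ds.$$
By (14), (15) and dominated convergence, this is $\beta_n^n\gamma(u)+o(1)$. Since $\beta_n^n=Ee^{i\xi\cdot D_n(\theta)/a_n}$, part (ii) follows. ∎

Fix $R>0$. Let $\nu_n$ be the finite measure on pairs (sample, $u$), $|u|\le R$, that has density $q_n(u)$ with respect to $P\otimes du$. We keep the notation $\theta=u/\sqrt n$, and write $o_\nu$ and $O_\nu$ for orders in $\nu_n$-measure. Put
$$M_n=\int_{|u|\le R}q_n(u)\,du,\qquad I_n=1\{|\sqrt n\,T_n|<R\}.$$

**Lemma 5.**

*(i) $E|M_n-I_n|\to0$. In particular, sample events of vanishing probability have vanishing $\nu_n$-measure.*

*(ii) $n(\theta-T_n)=O_\nu(1)$.*

*(iii)*
$$\sup_{|\tau|\le n^{-1/4}}\frac{|S_n(\tau)-S_n(\theta)-nH(\tau-\theta)|}{a_n+n|\tau-\theta|}=o_\nu(1).$$

*Proof.* Lemma 4 with $\xi=0$ and dominated convergence give $EM_n\to P(|Z|\le R)$. By Lemmas 2 and 3, $EI_n$ has the same limit.

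Let $M_{n,L}$ be the part of the integral $M_n$ on which $n|\theta-T_n|\le L$. Substitute $\theta=T_n+v/n$. By (8) and the uniform continuity of $k$, on the event $\{|\sqrt n\,T_n|\le R-L/\sqrt n\}$,
$$M_{n,L}=\det H\int_{|v|\le L}k(\tilde S_n(T_n)+Hv)\,dv+o_p(1).$$
Now $\tilde S_n(T_n)=O_p(1)$, $\int k=1$, and $|Z|$ has no atom at $R$. Hence
$$\lim_{L\to\infty}\limsup_nE(I_n-M_{n,L})_+=0.$$
Assertions (i) and (ii) follow from
$$E|M_n-I_n|\le E(M_n-I_n)+2E(I_n-M_{n,L})_+,$$
$$E(M_n-M_{n,L})\le E(M_n-I_n)+E(I_n-M_{n,L})_+ .$$

For (iii), split $\{1,\dots,n\}$ into two halves, each with at least $n/3$ elements. For either half $A$, let $\mathcal E_A(u)$ be the event that
$$|G_A(\tau)-G_A(\theta)|>\varepsilon(a_n+n|\tau-\theta|)\quad\text{for some }|\tau|\le n^{-1/4}.$$
This event depends only on the observations in $A$. Condition on them, and apply Lemma 4(i) to the other half. With Lemma 1 we obtain
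$$\nu_n(\mathcal E_A)\le C\int_{|u|\le R}P(\mathcal E_A(u))\,du\le C_{R,\varepsilon}\frac{\kappa(2n^{-1/4})}{a_n}\to0 .$$
Adding the two halves controls $G_n$. The remaining terms from (7) are
$$n\bar Q_n(\tau-\theta)+n\{\nabla h(\tau)-\nabla h(\theta)-H(\tau-\theta)\}.$$
They are $o_p(1)\,n|\tau-\theta|$ uniformly, and (i) transfers this bound to $\nu_n$. ∎

**Proof of Theorem 1.** Asymptotic normality follows from Lemmas 2 and 3. Put $x_n=nH(T_n-\hat\theta_n)$. By Lemma 5(ii),
$$n|\hat\theta_n-\theta|\le C|x_n|+O_\nu(1).$$
Lemma 5(iii), (M) and the continuity of $\nabla\ln\pi$ give
$$S_n(\theta)+nH(\hat\theta_n-\theta)-g_0=o_\nu(a_n+|x_n|).$$
By (8), Lemma 5(ii) and Lemma 3,
$$\tilde S_n(\theta)+nH(T_n-\theta)-g_0=o_\nu(a_n).$$
Subtracting the two relations, we obtain
$$D_n(\theta)-x_n=o_\nu(a_n+|x_n|).\tag{16}$$

Lemma 5(iii) and (8) also give $D_n(\hat\theta_n)-D_n(\theta)=o_\nu(a_n+|x_n|)$. So the event
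$$\mathcal B_n=\{|x_n-D_n(\hat\theta_n)|>\varepsilon(a_n+|x_n|)\}$$
has vanishing $\nu_n$-measure. It depends only on the sample, so Lemma 5(i) gives $E[I_n1_{\mathcal B_n}]\to0$. As $R$ is arbitrary, $P(\mathcal B_n)\to0$. This is equivalent to (4).

For (5), uniform approximation allows us to take $\Gamma$ smooth. Choose $R$ so that $\Gamma(u,\cdot)=0$ for $|u|\ge R-1$. We have $u-\sqrt n\,\hat\theta_n=o_\nu(1)$, and $\Gamma$ is uniformly continuous with compact support. Therefore (16) implies
$$\Gamma(\sqrt n\,\hat\theta_n,x_n/a_n)-\Gamma(u,D_n(\theta)/a_n)=o_\nu(1).$$
By Lemma 5(i),
$$E\,\Gamma(\sqrt n\,\hat\theta_n,x_n/a_n)=\int_{|u|\le R}E\big[q_n(u)\,\Gamma(u,D_n(\theta)/a_n)\big]\,du+o(1).$$
Write $\Gamma(u,\cdot)$ as a Fourier integral. By Lemma 4(ii), with domination supplied by Lemma 4(i), the right side equals
$$\int\gamma(u)\,E\,\Gamma(u,D_n(\theta)/a_n)\,du+o(1)=E\,\Gamma(Z,Y_n/a_n)+o(1).\qquad∎$$

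**Proof of Theorem 2.** The first arguments in (5) are tight, so (5) also holds for compactly supported functions of the second argument alone. Hence, for $a_n$ as in Theorem 1, $x_n/a_n$ converges in probability to a given constant if and only if $Y_n/a_n$ does. Taking $a_n=1$ gives the equivalence in (ii).

A random sequence is $O_p(a_n)$ exactly when it is $o_p(a_na_n')$ for every $1\le a_n'\to\infty$. Applying Theorem 1 to each sequence $a_na_n'$ gives the equivalence in (i), without using (d).

The conditional mean of $Y_n$ given $Z=u$ is, for $|u|<\delta\sqrt n$,
$$\mu_n(u)=-\frac n2\int\{\nabla h(\theta+t)-2\nabla h(\theta)+\nabla h(\theta-t)\}K_n(t)\,dt .$$
It is bounded by (c3). If $h$ is three times differentiable at 0, Taylor's formula gives $\mu_n(u)\to Hb$, locally uniformly in $u$. Moreover,
$$s_n(u)^2:=E\big(|Y_n-\mu_n(u)|^2\mid Z=u\big)=\sigma_n^2(u)-|\mu_n(u)|^2/n .$$
Chebyshev's inequality, applied given $Z$, proves both sufficiency statements. By (6), $\sigma_n\le Cn^{1/4}$, which gives the bound $O_p(n^{-3/4})$.

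If the oscillation is bounded, then $\zeta_n$ is uniformly bounded. Expanding the fourth power gives
$$E\big(|Y_n-\mu_n(Z)|^4\mid Z\big)\le3s_n(Z)^4+Cs_n(Z)^2 .$$
By the Paley–Zygmund inequality, on $\{s_n(Z)\ge\varepsilon\}$ the conditional probability of $|Y_n-\mu_n(Z)|\ge s_n(Z)/2$ is at least some $c_\varepsilon>0$. Thus, for $x\ge\varepsilon$,
$$P(s_n(Z)\ge x)\le c_\varepsilon^{-1}P(|Y_n-\mu_n(Z)|\ge x/2).$$
This proves both necessity statements. ∎

**Proof of Corollary 1.** Condition (d2) holds with every bounded $g$. Up to an affine function of $\theta$, the score equals a remainder whose $L^2$-norm is $o(|\theta|)$ at 0 and bounded on $U$. Since $\zeta_n$ ignores the affine part, Minkowski's inequality gives $\sigma_n(u)\to0$ for every $u$. Apply Theorem 2(ii). ∎

**Proof of Corollary 2.** We have $\omega(x,\theta,r)\le|d\varphi|([\theta-x-r,\theta-x+r])$. Hence $\omega$ is bounded and $E\omega\le Cr$, so (b1) holds. Also $h''(\theta)=\int f(\theta-y)\,d\varphi(y)$ is differentiable.

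The function $\varphi-K_n*\varphi$ is supported in a fixed compact interval. Let $e_n$ be its norm in $L^2(\mathbb R)$. Since $f$ is continuous and positive, $\sigma_n(u)$ lies between two positive constant multiples of $\sqrt n\,e_n$ whenever $|u|<\delta\sqrt n$. Minkowski's inequality gives
$$e_n\le\tfrac12\int N(|t|)K_n(t)\,dt.$$

For the converse, note that $\int|\varphi(y+t)-\varphi(y)|^2dy\le C|t|$. So replacing $K_n$ by the $N(0,1/(nH))$ density changes $e_n$ by $O(e^{-cn})$. For $0<t\le n^{-1/2}$ and all $s$,
$$4\sin^2(ts/2)\le C\big(1-e^{-s^2/(2nH)}\big).$$
Plancherel's theorem then yields $N(t)\le Ce_n+O(e^{-cn})$ for these $t$. Consequently $e_n=O(n^{-\alpha/2})$ if and only if $N(t)=O(t^\alpha)$, and the same holds with $o$ in place of $O$. Theorem 2(i) with $a_n=n^{(1-\alpha)/2}$ gives the first assertion.

Either side of the second assertion implies $N(t)=O(t)$. A jump of $\varphi$ would force $N(t)^2\ge ct$ for small $t$. So $\varphi$ is continuous, hence uniformly continuous, and $E\omega^2\le(\sup\omega)E\omega=o(r)$. This is (d1).

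For bounded continuous $g$, the function $E\varphi(\theta-X)g(X)$ has derivative $\int(gf)(\theta-y)\,d\varphi(y)$. This gives (d2), and Theorem 2(ii) applies. ∎

**Proof of Corollary 3.** In all three cases, replacing $K_n$ by the $N(0,(nH)^{-1})$ density changes $\zeta_n$ by $O(e^{-cn})$ uniformly, and this error is negligible. We find the limit law of $Y_n/a_n$ given $Z=u$, and it will not depend on $u$. Then (5) gives the joint convergence and the independence.

(i) Here $\omega\le|z|\,1\{|y-z^T\theta|\le|z|r\}$, so (b1) holds. For $z\ne0$,
$$\zeta_n=z\,j\Big(\frac{\sqrt n(z^T\theta-y)}{(z^TH^{-1}z)^{1/2}}\Big),\qquad j(v)=1\{v\ge0\}-\Phi(v),$$
where $\Phi$ is the standard normal distribution function. Since $\int j^2=(\sqrt2-1)/\sqrt\pi$, a change of variable in $y$ gives $\sqrt n\,E\zeta_n\zeta_n^T\to\Omega$. The summands and $\mu_n$ are bounded, so Lindeberg's theorem applies with $a_n=n^{1/4}$.

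In (ii) and (iii), $\nabla\varphi$ is the sum of an integrable function and a bounded smooth function with bounded derivatives. Hence $\nabla^2h=\nabla\varphi*f$ is continuously differentiable. Condition (d2) holds with continuous compactly supported $g$, because $\varphi*(gf)$ is then continuously differentiable.

(ii) Monotonicity of $\varphi$ and boundedness of $\varphi'*f$ give $E\omega\le Cr$, and $\omega\le2r^{p-1}$. So (b1) and (d1) hold. With $r_n=(nH)^{-1/2}$,
$$\zeta_n=r_n^{p-1}j\big((\theta-x)/r_n\big),\qquad|j(y)|\le C(1+|y|)^{p-3}.$$
Therefore
$$\sigma_n^2(u)\sim n\,f(\theta_0)\,r_n^{2p-1}\int j^2=H^2v_p\,n^{3/2-p}.$$
For $p>3/2$, apply Theorem 2(ii). For $p\le3/2$, the summands tend to zero uniformly, and Lindeberg's theorem applies with $a_n=n^{3/4-p/2}$. The centring $\mu_n(u)/a_n$ tends to 0 if $p<3/2$ and to $Hb$ if $p=3/2$.

(iii) We have $\omega\le2\min(1,r/|\theta-x|)$. Hence $E\omega\le Cr$ and $E\omega^2\le Cr^2(1+|\ln r|)$, which give (b1) and (d1). Moreover $\zeta_n=j(\sqrt n(\theta-x))$, where $j$ is odd and $|j(y)|\le C(1+|y|)^{-2}$.

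For $l\ge3$,
$$\sigma_n^2(u)\le Cn^{-1/4}E|\theta-X|^{-5/2}+o(1)\to0,$$
and Theorem 2(ii) applies.

For $l=2$, a change of variable and dominated convergence give
$$nE\big(e^{i\xi\cdot\zeta_n}-1-i\xi\cdot\zeta_n\big)\to f(\theta_0)\int\big(e^{i\xi\cdot j}-1-i\xi\cdot j\big)\,dy=-f(\theta_0)\int\big(1-\cos(\xi\cdot j)\big)\,dy .$$
Together with $nE\zeta_n\to Hb$, this shows that $Y_n\to Hb+\Pi$ in law. Apply (5) with $a_n=1$. ∎

**Remark.** Lemmas 1–3 do not use the nonsingularity of $\Sigma$. Suppose that $\nabla^2_\theta\rho(x,\cdot)$ is Lipschitz on $U$ uniformly in $x$, and that $Q(X)=\nabla_\theta^2\rho(X,\theta_0)$ is integrable. Then (b2) and (d1) hold, and $S_n(\hat\theta_n)=g_0+o_p(1)$. Lemma 3 and (8) give
$$n\{H+o_p(1)\}(T_n-\hat\theta_n)=D_n(\hat\theta_n)+o_p(1).$$
The map $u\mapsto D_n(u/\sqrt n)$ is now bounded and Lipschitz with nonrandom constants, and its variance is $O(1/n)$. Hence $D_n(\hat\theta_n)=\mu_n(\sqrt n\,\hat\theta_n)+o_p(1)$. So, for singular $\Sigma$ too, the rate $n^{-1}$ holds, and (3) holds whenever $h$ is three times differentiable at $\theta_0$.

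## References

[1] Akahira, M. & Takeuchi, K., *Asymptotic Efficiency of Statistical Estimators: Concepts and Higher Order Asymptotic Efficiency*, Lecture Notes in Statistics 7, Springer, New York, 1981.

[2] Arcones, M. A., *The Bahadur–Kiefer representation of $L_p$ regression estimators*, Econometric Theory, 12 (1996), 257–283.

[3] Chernozhukov, V. & Hong, H., *An MCMC approach to classical estimation*, J. Econometrics, 115 (2003), 293–346.

[4] Hanousek, J., *Asymptotic relation of M- and P-estimators of location*, Comput. Statist. Data Anal., 6 (1988), 277–284.

[5] Hanousek, J., *Generalized Bayesian-type estimators. Robust and sensitivity analysis*, Kybernetika, 30 (1994), 271–278.

[6] Hanousek, J. & Lachout, P., *Robust Bayes-type version of classical estimators*, CERGE-EI Working Paper, 1993.

[7] Huber, P. J., *The behavior of maximum likelihood estimates under nonstandard conditions*, Proc. Fifth Berkeley Symp. Math. Statist. Probab., 1 (1967), 221–233.

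[8] Kamil, A. A., *Robustification process on Bayes estimators*, School of Mathematical Sciences, Universiti Sains Malaysia, n.d.

[9] Katsevich, A., *The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction*, arXiv:2306.07262, 2023.

[10] Katsevich, A. & Rigollet, P., *On the approximation accuracy of Gaussian variational inference*, arXiv:2301.02168, 2024.

[11] Kiefer, J., *On Bahadur's representation of sample quantiles*, Ann. Math. Statist., 38 (1967), 1323–1342.

[12] Marusic, J., Avella Medina, M. & Rush, C., *A theoretical framework for M-posteriors: frequentist guarantees and robustness properties*, arXiv:2510.01358, 2025.

[13] Skovgaard, I. M., *On the density of minimum contrast estimators*, Ann. Statist., 18 (1990), 779–789.

[14] Sriram, K., *A sandwich likelihood correction for Bayesian quantile regression based on the misspecified asymmetric Laplace density*, arXiv:1502.06481, 2015.

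[15] Stone, C., *A local limit theorem for nonlattice multi-dimensional distribution functions*, Ann. Math. Statist., 36 (1965), 546–551.

[16] Yano, S., *Invariant measures as estimators: second-order stochastic expansions and bias reduction*, arXiv:2609.39355, 2026.
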